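# An exact convergence threshold for the split feasibility step with generalized resolvents and some characterizations of Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the split step $L^*J_2(I-K)L$, in which the duality mapping of a smooth, strictly convex and reflexive Banach space $E_2$ is applied to the residual of a firmly nonexpansive-type mapping $K$. We introduce a constant $\theta(E_2)\in[0,1]$ and prove that it is the exact threshold for the associated projection algorithm on smooth 2-uniformly convex spaces $E_1$. If the Slater margin of a problem exceeds $\theta(E_2)$, then for small step sizes the algorithm converges in norm to a solution. For each smaller margin, there is a problem on which it stalls at a non-solution for all step sizes. The threshold is $0$ exactly for Hilbert spaces. It is at least $1/2$ if $E_2$ is not isomorphic to a Hilbert space, and it is $1$ if such a space is uniformly smooth. It is also $1$ for every $L_p$ space of dimension at least two with $1<p<\infty$, $p\ne2$. An example in $\ell_3$ shows that a published convergence theorem based on this step does not hold as stated.

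**Keywords:** split feasibility problem, generalized projection, firmly nonexpansive-type mapping, duality mapping, strong convergence, characterization of Hilbert spaces

**MSC 2020:** 47J25, 47H09, 46C15, 46B20

## 1 Introduction

Let $E$ be a smooth, strictly convex and reflexive real Banach space, and let $J:E\to E^*$ be its normalized duality mapping, so that $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Let $E_1,E_2$ be two such spaces, $L:E_1\to E_2$ a bounded linear operator, and $C\subset E_1$, $X\subset E_2$ nonempty closed convex sets. The split feasibility problem of Censor and Elfving [1] asks for a point
$$x\in C\quad\text{with}\quad Lx\in X. \tag{1}$$
In split equilibrium and split null point problems, $X$ is the fixed point set of a resolvent $K$.

In Hilbert spaces, the method of Byrne [2] moves $x$ against the direction $L^*(Lx-KLx)$. In Banach spaces, both the resolvent and its residual have two versions. The metric projection $K=P_X$ satisfies
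$$\langle Ky-s,\ J(y-Ky)\rangle\ge0,\qquad s\in\operatorname{Fix}(K). \tag{2}$$
Alber's generalized projection [3], like every firmly nonexpansive-type mapping [4], satisfies instead
$$\langle Ky-s,\ Jy-JKy\rangle\ge0,\qquad s\in\operatorname{Fix}(K). \tag{3}$$
The two classes are compared in [5]. Accordingly, Schöpfer et al. [6] use the residual $J(y-Ky)$ with metric projections, while Takahashi [7] uses $Jy-JKy$ with generalized resolvents.

Mewomo and Oyewole [8] combine the two conventions. For a split vector equilibrium problem with a firmly nonexpansive-type resolvent $K$, Step III of their algorithm contains the update
$$x\longmapsto J_1^{-1}\big(J_1x-\gamma L^*J_2(Lx-KLx)\big), \tag{4}$$
and their analysis applies (2) to this $K$. A gap in one estimate does not decide whether the step works. Indeed, Example 4.4 below gives a case in which the step drives the residual to zero in every smooth 2-uniformly convex space. We therefore ask:

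*For which spaces $E_2$, and for which problems, does the step (4) lead to a solution?*

We have not found this question in the literature. In this paper, we answer it in terms of the constant
$$\theta(E):=\sup_{y\ne z}\ \min_{t\ge0}\left\|\frac{Jy-Jz}{\|Jy-Jz\|}-tJ(y-z)\right\|\in[0,1]. \tag{5}$$
We study (4) followed by the generalized projection onto $C$, with $E_1$ smooth and 2-uniformly convex. Our results are the following.

- The constant $\theta(E_2)$ is the exact Slater margin above which convergence is guaranteed for small step sizes (Theorem 3.3).
- The method handles all solvable problems if and only if $E_2$ is a Hilbert space (Theorem 3.5). In every other space of dimension at least three, there is a problem on which, for small step sizes, it fails from every non-solution (Theorem 3.6).
- If $\theta(E)<1/2$, or if $E$ is uniformly smooth and $\theta(E)<1$, then $E$ is isomorphic to a Hilbert space (Theorem 3.7).
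- The threshold for $L_p$, in dimension at least two, jumps from $0$ to its largest possible value $1$ as soon as $p\ne2$ (Corollary 3.8).

Several tools are classical. Convergence arguments based on an inscribed ball come from the theory of relaxation methods [9]. Characterizations of Hilbert spaces by orthogonality and by linearity of $J$ are collected in [10]. Angle conditions between $y-z$ and the increment of a monotone mapping were studied by Kovalev [11]. That a bi-Lipschitz duality mapping forces a Hilbertian structure is a known consequence of Kwapień's theorem [12]; see [13] for related recent results.

Section 2 collects the preliminary facts. Section 3 states the algorithm and proves the main results. Section 4 gives examples, and Section 5 contains concluding remarks.

## 2 Preliminaries

All Banach spaces below are real, smooth, strictly convex and reflexive. For a nonzero vector or functional $u$, we write $\hat u=u/\|u\|$. The closed ball with centre $q$ and radius $\rho$ is $B(q,\rho)$.

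We use the following standard facts [14]. The mapping $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is bijective, strictly monotone and norm-to-weak continuous, and $J(tx)=tJx$ for all $t\in\mathbb R$. Its inverse is the duality mapping of $E^*$. If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets.

The Lyapunov functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2,$$
$$\phi(x,y)=\phi(x,z)+\phi(z,y)+2\langle x-z,Jz-Jy\rangle. \tag{6}$$
The generalized projection $\Pi_Xy$ is the minimizer of $\phi(\cdot,y)$ on $X$.

**Lemma 2.1.** [3] *For $z\in X$, we have $z=\Pi_Xy$ if and only if $\langle s-z,Jy-Jz\rangle\le0$ for all $s\in X$.*

**Lemma 2.2.** [15] *If $E$ is 2-uniformly convex, there is $\nu>0$ such that $\phi(x,y)\ge\nu\|x-y\|^2$ for all $x,y\in E$.*

**Lemma 2.3.** [16] *Let $\dim E\ge3$. If $\langle v,Jy\rangle=0$ always implies $\langle y,Jv\rangle=0$, then $E$ is a Hilbert space.*

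**Lemma 2.4.** [12; 17, Chapter 3] *Suppose that, for all finite families $\{x_i\}\subset E$ and independent random signs $\varepsilon_i$,*
$$A^{-2}\sum\|x_i\|^2\le\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|^2\le B^2\sum\|x_i\|^2 .$$
*Then $E$ is isomorphic to a Hilbert space, with Banach–Mazur distance at most $AB$.*

A mapping $K:E\to E$ is of *firmly nonexpansive type* if
$$\langle Kx-Ky,\ (Jx-JKx)-(Jy-JKy)\rangle\ge0,\qquad x,y\in E. \tag{7}$$
Examples are $\Pi_X$ and the resolvents $K_r$ in [8, Lemma 2.10].

**Lemma 2.5.** *Let $K$ be of firmly nonexpansive type.*

1. *If $s\in\operatorname{Fix}(K)$, then (3) holds and $\|y-Ky\|\le2\|y-s\|+4\|s\|$ for all $y$.*
2. *If $y_k\to y$ and $y_k-Ky_k\to0$, then $Ky=y$.*

*Proof.* Inequality (3) is (7) for the points $y$ and $s$. By (3) and (6), $\phi(s,Ky)\le\phi(s,y)$. Hence $\|Ky\|\le\|y\|+2\|s\|$, which gives the bound in part 1.

In part 2, we have $Ky_k\to y$ and $Jy_k-JKy_k\rightharpoonup0$. Applying (7) to $y_k$ and $y$ and passing to the limit gives $\langle y-Ky,Jy-JKy\rangle\le0$. Strict monotonicity yields $Ky=y$. $\square$

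**Lemma 2.6.** *Let $E$ be 2-uniformly convex, $C\subset E$ closed and convex, $x\in C$ and $\xi\in E^*$. Put $x^+=\Pi_CJ^{-1}(Jx-\xi)$. Then $\nu\|x^+-x\|\le\|\xi\|$ and*
$$\phi(s,x^+)\le\phi(s,x)-2\langle x-s,\xi\rangle+\nu^{-1}\|\xi\|^2,\qquad s\in C.$$

*Proof.* By Lemma 2.1, $\langle s-x^+,Jx-Jx^+\rangle\le\langle s-x^+,\xi\rangle$ for $s\in C$. For $s=x$, the left side equals $\frac12(\phi(x,x^+)+\phi(x^+,x))$, so Lemma 2.2 gives the first claim. For general $s$, identity (6) gives
$$\phi(s,x^+)\le\phi(s,x)-2\langle x-s,\xi\rangle+2\langle x-x^+,\xi\rangle-\nu\|x-x^+\|^2.$$
The last two terms add up to at most $\nu^{-1}\|\xi\|^2$. $\square$

## 3 Main results

Let $E_1$ be 2-uniformly convex, with the constant $\nu$ of Lemma 2.2. Let $C\subset E_1$ be nonempty, closed and convex, $L:E_1\to E_2$ bounded and linear, and $K:E_2\to E_2$ of firmly nonexpansive type. We consider the problem of finding
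$$x\in C\quad\text{with}\quad Lx\in\operatorname{Fix}(K). \tag{8}$$
For $K=\Pi_X$, this is (1). We abbreviate $J=J_2$ and $\theta=\theta(E_2)$.

**Algorithm 3.1.** Choose $x_0\in C$ and $\gamma>0$. For $k\ge0$, compute
$$v_k=Lx_k-KLx_k,\qquad x_{k+1}=S_\gamma(x_k):=\Pi_CJ_1^{-1}\big(J_1x_k-\gamma L^*Jv_k\big).$$

For $C=E_1$, this is exactly (4). We say that the algorithm *stalls* at $x_0$ if $x_0$ is not a solution and $S_\gamma(x_0)=x_0$ for every $\gamma>0$. An inertial term, or Halpern averaging with anchor $x_0$, leaves such a constant sequence unchanged.

Suppose that $x^*\in C$ and $B(Lx^*,\rho)\subset\operatorname{Fix}(K)$, and put
$$R:=\sup\{\|Lx-Lx^*\|:\ x\in C,\ \phi(x^*,x)\le\phi(x^*,x_0)\}<\infty. \tag{9}$$
We call $\rho/R$ a *Slater margin* of the problem at $x_0$. If $E_1$ is a Hilbert space, then $R\le\|L\|\,\|x_0-x^*\|$. If $\rho\ge R$, then $x_0$ is already a solution, so only margins below $1$ are of interest.

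For an ordered pair $(y,z)$ of points of $E_2$, call $v=y-z$ its *displacement* and $a=Jy-Jz$ its *increment*.

**Lemma 3.2.**

1. *If $y\ne z$, then $\langle\hat v,\hat a\rangle\ge1-2\theta$ and*
$$\langle w,\hat a\rangle\le(1+\theta)\max\{\langle w,J\hat v\rangle,0\}+\theta\|w\|,\qquad w\in E_2. \tag{10}$$
2. *If $x\ne0$ and $s\in\mathbb R$, then the pair $(x+u,\ x-s\hat x)$ has displacement $u+s\hat x$ and increment $J(x+u)-Jx+sJ\hat x$.*

*Proof.* By (5), there is $t\ge0$ with $\|\hat a-tJ\hat v\|\le\theta$. Necessarily $1-\theta\le t\le1+\theta$. Evaluating $\hat a-tJ\hat v$ at $\hat v$ and at $w$ gives part 1. Part 2 follows from $J(x-s\hat x)=Jx-sJ\hat x$. $\square$

We now show that $\theta$ is the exact threshold.

**Theorem 3.3.**

1. *Let $x^*,\rho,R$ be as above, and suppose that $\rho>\theta R$. Put $c=(\rho-\theta R)/(1+\theta)$, and let $\gamma>0$ satisfy*
$$\gamma\|L\|^2(2R+4\|Lx^*\|)\le\nu c.$$
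*Then $\{x_k\}$ converges strongly to a solution of (8), and*
$$\sum_{k\ge0}\|x_{k+1}-x_k\|\le\frac{\|L\|\,\phi(x^*,x_0)}{\nu c}.$$
2. *For every $m\in(0,\theta)$, there is a problem with Slater margin greater than $m$ at a point where the algorithm stalls. One can take $E_1$ to be the Euclidean plane, $C$ a segment, and $K=\Pi_X$ with $X$ bounded, closed and convex.*

*Proof.* **Part 1.** Put $q=Lx^*$. We first claim that
$$\|y-q\|\le R\quad\Longrightarrow\quad\langle y-q,J(y-Ky)\rangle\ge c\|y-Ky\|. \tag{11}$$
We may assume $y\ne Ky$. Let $v$ and $a$ be the displacement and increment of $(y,Ky)$. Inequality (3), applied to all $s\in B(q,\rho)$, gives $\langle Ky-q,\hat a\rangle\ge\rho$. Since $\langle v,a\rangle>0$, also $\langle y-q,\hat a\rangle\ge\rho$. Now (10) with $w=y-q$ yields $\langle y-q,J\hat v\rangle\ge c$, which is (11).

Suppose that $\phi(x^*,x_k)\le\phi(x^*,x_0)$. Then $\|Lx_k-q\|\le R$, and Lemma 2.5 gives $\|v_k\|\le2R+4\|q\|$. By Lemma 2.6, (11) and the choice of $\gamma$,
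$$\begin{aligned}\phi(x^*,x_{k+1})&\le\phi(x^*,x_k)-2\gamma c\|v_k\|+\nu^{-1}\gamma^2\|L\|^2\|v_k\|^2\\&\le\phi(x^*,x_k)-\gamma c\|v_k\|.\end{aligned}$$
By induction this holds for all $k$, so $\gamma c\sum\|v_k\|\le\phi(x^*,x_0)$. Lemma 2.6 also gives $\nu\|x_{k+1}-x_k\|\le\gamma\|L\|\|v_k\|$, and the length estimate follows. Thus $x_k\to\bar x\in C$ and $v_k\to0$. By Lemma 2.5, $L\bar x\in\operatorname{Fix}(K)$.

**Part 2.** Choose a pair $(y,z)$ for which the distance $\delta$ from $\hat a$ to the ray $\{tJv:t\ge0\}$ exceeds $m$. By the Hahn–Banach theorem and reflexivity, there is a unit vector $w$ with
$$\langle w,Jv\rangle\le0,\qquad\langle w,\hat a\rangle=\delta.$$
For large $r>0$, define
$$q=y-rw,\qquad\rho=\langle z-q,\hat a\rangle=r\delta-\langle v,\hat a\rangle,\qquad X=\operatorname{conv}\big(\{z\}\cup B(q,\rho)\big). \tag{12}$$
Then $\rho>mr$. The set $X$ is weakly compact and lies in the half-space $\{s:\langle s-z,a\rangle\le0\}$. By Lemma 2.1, $\Pi_Xy=z$. In particular, $y\notin X$.

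Let $E_1=\mathbb R^2$, $L(s,t)=sq+ty$, $x^*=(1,0)$, $x_0=(0,1)$ and $C=[x^*,x_0]$. Then $R=\|y-q\|=r$, so $\rho/R>m$. Moreover, $v_0=v$ and
$$\langle x_0-x^*,L^*Jv\rangle=r\langle w,Jv\rangle\le0.$$
Hence the projection of $x_0-\gamma L^*Jv$ onto $C$ is $x_0$ for every $\gamma>0$. $\square$

To determine when the threshold vanishes, we show that a small value of $\theta$ makes $J$ almost additive.

**Lemma 3.4.** *If $\theta<1/7$, then, with $\eta=50\theta/(1-7\theta)$,*
$$\|J(x+u)-Jx-Ju\|\le\eta\|u\|,\qquad x,u\in E_2.$$

*Proof.* We may assume $x\ne0$ and $\|u\|=1$. Put $D=J(x+u)-Jx-Ju$ and $u_s=u+s\hat x$.

The pairs $(x+u,x-s\hat x)$ and $(u,-s\hat x)$ both have displacement $u_s$. Their increments are $D+Ju+sJ\hat x$ and $Ju+sJ\hat x$, respectively. Apply (10) to $\pm w$ for both pairs and subtract. This gives
$$\langle w,Ju_s\rangle=0\quad\Longrightarrow\quad|\langle w,D\rangle|\le\theta\|w\|\big(\|D\|+2+2|s|\big). \tag{13}$$
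If $u_s=0$, both increments vanish, so $D=0$ and (13) is still true.

Let $s_0$ minimize $\|u_s\|$. Then $|s_0|\le2$ and $\langle\hat x,Ju_{s_0}\rangle=0$. Hence
$$|\langle\hat x,D\rangle|\le\theta(\|D\|+6).$$
Next, $\|u_3\|\ge2$, so
$$3\langle\hat x,J\hat u_3\rangle=\|u_3\|-\langle u,J\hat u_3\rangle\ge1.$$
Every unit vector can therefore be written as $w+\lambda\hat x$, with $\langle w,Ju_3\rangle=0$, $|\lambda|\le3$ and $\|w\|\le4$. Using (13) with $s=3$, we obtain
$$\|D\|\le4\theta(\|D\|+8)+3\theta(\|D\|+6)=\theta(7\|D\|+50).\qquad\square$$

**Theorem 3.5.** *The following statements are equivalent.*

(i) *$E_2$ is a Hilbert space.*

(ii) *$\theta(E_2)=0$.*

(iii) *For every solvable problem (8), every $x_0\in C$ and all sufficiently small $\gamma>0$, the sequence $\{x_k\}$ is bounded and all its weak cluster points are solutions.*

(iv) *The algorithm never stalls on a solvable problem with $E_1=C=\mathbb R$ and $K=\Pi_X$, where $X$ is a segment.*

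*Proof.* Clearly (i) implies (ii). If (ii) holds, then $J$ is linear by Lemma 3.4. Thus $\|x\|^2=\langle x,Jx\rangle$ satisfies the parallelogram law, and (i) follows.

Assume (i), and let $x^*$ be a solution. By (3), $\langle Lx_k-Lx^*,v_k\rangle\ge\|v_k\|^2$. Lemma 2.6 gives
$$\phi(x^*,x_{k+1})\le\phi(x^*,x_k)-\gamma\big(2-\nu^{-1}\gamma\|L\|^2\big)\|v_k\|^2.$$
For $\gamma\|L\|^2<2\nu$, the sequence is therefore bounded and $v_k\to0$. Since $K$ is now nonexpansive, $I-K$ is demiclosed, and (iii) follows. It is immediate that (iii) implies (iv).

Finally, assume (iv). Let $y,v\ne0$ satisfy $\langle y,Jv\rangle=0$, and put $z=y-v$ and $a=Jy-Jz$. We claim that $\langle y,a\rangle=0$.

Otherwise, there is $x^*\in\mathbb R$ with $\langle x^*y-z,a\rangle=0$. Let $X=[x^*y,z]$ and $Lt=ty$. Then $x^*$ is a solution, and Lemma 2.1 gives $\Pi_Xy=z\ne y$. Since $L^*J(y-z)=\langle y,Jv\rangle=0$, the algorithm stalls at $1$. This contradicts (iv) and proves the claim.

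Applying the claim to $ty$, $t\ne0$, we get $\langle y,J(ty-v)\rangle=t\|y\|^2$. Integration in $t$ gives
$$\|ty-v\|^2=t^2\|y\|^2+\|v\|^2,\qquad t\in\mathbb R.$$
Every two-dimensional subspace has a basis $y,v$ with $\langle y,Jv\rangle=0$, and is therefore Euclidean. The parallelogram law follows, which proves (i). $\square$

The failure outside Hilbert spaces is not confined to exceptional starting points.

**Theorem 3.6.** *Suppose that $\dim E_2\ge3$ and that $E_2$ is not a Hilbert space. Then there is a problem with $E_1=C=\mathbb R$, $\|L\|=1$ and $K=\Pi_X$, where $X$ is a segment, whose only solution is $0$ and which has the following properties for every $\gamma\in(0,1/4]$.*

1. *Algorithm 3.1 satisfies $|x_k|\ge\min\{|x_0|,1/2\}$ for all $k$.*
2. *If $u,x_0,x_1>0$ and $\beta_k,\tau_k\in[0,1]$, then the inertial Halpern sequence*
$$x_{k+1}=\beta_ku+(1-\beta_k)S_\gamma\big((1-\tau_k)x_k+\tau_kx_{k-1}\big)$$
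*satisfies $x_k\ge\min\{u,x_0,x_1,1/2\}$ for all $k$.*

*Proof.* By Lemma 2.3, there are $y,v$ with $\|y\|=1$, $\langle v,Jy\rangle=0$ and $\langle y,Jv\rangle<0$. Replacing $v$ by $v+\varepsilon y$ for small $\varepsilon>0$, we arrange that
$$\langle v,Jy\rangle>0>\langle y,Jv\rangle.$$
In particular, $y$ and $v$ are linearly independent.

The function $\lambda\mapsto\|y-\lambda v\|^2-\langle y-\lambda v,Jy\rangle$ vanishes at $0$, has negative derivative there, and tends to infinity. It therefore has a root $\lambda>0$. For $z=y-\lambda v$, we have $\|z\|^2=\langle z,Jy\rangle$, and hence $\|z\|\le1$.

Let $Lt=ty$ and $X=[-z,z]$. The only solution is $0$, because $y$ and $z$ are independent. Since
$$\phi(sz,ty)=\|z\|^2(s^2-2st)+t^2,$$
we have $\Pi_X(ty)=tz$ for $|t|\le1$ and $\Pi_X(ty)=z$ for $t\ge1$. The mapping $S_\gamma$ is odd, and
$$\begin{aligned}S_\gamma(t)&=t-\gamma t\lambda\langle y,Jv\rangle\ge t,&&0\le t\le1,\\ S_\gamma(t)&\ge t-\gamma\|ty-z\|\ge(1-2\gamma)t\ge\tfrac12,&&t\ge1.\end{aligned}$$
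Thus $S_\gamma(t)\ge\min\{t,1/2\}$ for $t\ge0$. Both assertions follow by induction. $\square$

We next ask in which spaces some margin smaller than $1$ suffices.

**Theorem 3.7.** *Suppose either that $\theta<1/2$, or that $E_2$ is uniformly smooth and $\theta<1$. Then $J$ and $J^{-1}$ are Lipschitz continuous, and $E_2$ is isomorphic to a Hilbert space. If $\theta<1/57$, the Banach–Mazur distance to that space is at most*
$$\left(\frac{1+43\theta}{1-57\theta}\right)^{1/2}.$$

*Proof.* **Step 1.** We show that there are no two sequences of pairs whose displacements $v_n,v_n'$ and increments $a_n,a_n'$ satisfy
$$\hat v_n-\hat v_n'\to0,\qquad\hat a_n+\hat a_n'\to0. \tag{14}$$
Suppose that (14) holds. Then $\langle\hat v_n,\hat a_n\rangle+\langle\hat v_n',\hat a_n'\rangle\to0$. If $\theta<1/2$, this contradicts Lemma 3.2.

In the uniformly smooth case, let $w_n=J^{-1}\hat a_n$. Then $\langle w_n,\hat a_n\rangle=1$ and $\langle-w_n,\hat a_n'\rangle\to1$. Applying (10) to $w_n$ and the first pair, and to $-w_n$ and the second, gives
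$$\liminf_{n\to\infty}\ \langle w_n,J\hat v_n-J\hat v_n'\rangle\ge\frac{2(1-\theta)}{1+\theta}>0.$$
This contradicts the uniform continuity of $J$ on the unit sphere.

**Step 2.** Suppose that $J$ is not bi-Lipschitz. Then there are $x_n$ and $u_n\ne0$ such that, with $b_n=J(x_n+u_n)-Jx_n$, the ratio $\|b_n\|/\|u_n\|$ tends to $0$ or to $\infty$. This ratio is $1$ when $x_n=0$, so we may assume $x_n\ne0$.

Put $s_n=(\|u_n\|\|b_n\|)^{1/2}$. By Lemma 3.2, there are two pairs with
$$\text{displacements }u_n\pm s_n\hat x_n\quad\text{and increments }b_n\pm s_nJ\hat x_n.$$

If the ratio tends to $0$, then $\|b_n\|=o(s_n)$ and $s_n=o(\|u_n\|)$. The normalized displacements are both $\hat u_n+o(1)$, and the normalized increments are $\pm J\hat x_n+o(1)$. Thus (14) holds.

If the ratio tends to $\infty$, then $\|u_n\|=o(s_n)$ and $s_n=o(\|b_n\|)$. The normalized displacements are $\pm\hat x_n+o(1)$, and the normalized increments are both $\hat b_n+o(1)$. Reversing the order of the second pair again gives (14).

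Both cases contradict Step 1. Hence $J$ and $J^{-1}$ have a common Lipschitz constant $\Lambda$.

**Step 3.** We have
$$\tfrac12\big(\|x+u\|^2+\|x-u\|^2\big)-\|x\|^2=\int_0^1\langle u,J(x+tu)-J(x-tu)\rangle\,dt. \tag{15}$$
The right side is at most $\Lambda\|u\|^2$. By induction, $\mathbb E\|\sum\varepsilon_ix_i\|^2\le\Lambda\sum\|x_i\|^2$. The same inequality holds in $E_2^*$, so
$$\sum\|x_i\|^2=\mathbb E\Big\langle\sum\varepsilon_ix_i,\sum\varepsilon_iJx_i\Big\rangle\le\Big(\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|^2\Big)^{1/2}\Big(\Lambda\sum\|x_i\|^2\Big)^{1/2}.$$
Lemma 2.4 now shows that $E_2$ is isomorphic to a Hilbert space.

If $\theta<1/57$, then $\eta<1$ in Lemma 3.4, and the right side of (15) lies between $(1-\eta)\|u\|^2$ and $(1+\eta)\|u\|^2$. By induction, Lemma 2.4 applies with $A^{-2}=1-\eta$ and $B^2=1+\eta$. Since $(1+\eta)/(1-\eta)=(1+43\theta)/(1-57\theta)$, the proof is complete. $\square$

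**Corollary 3.8.** *Let $E_2$ be either a uniformly smooth space that is not isomorphic to a Hilbert space, or $L_p(\mu)$ with $1<p<\infty$, $p\ne2$ and dimension at least two. Then $\theta(E_2)=1$. Consequently, Algorithm 3.1 stalls on problems with Slater margins arbitrarily close to $1$.*

*Proof.* The first case is contained in Theorem 3.7. The space $L_p(\mu)$ is uniformly smooth and contains unit vectors $f_1,f_2$ with disjoint supports. For $t>0$,
$$J(f_1+tf_2)=(1+t^p)^{(2-p)/p}\big(Jf_1+t^{p-1}Jf_2\big).$$
Hence $\|J(f_1+tf_2)-Jf_1\|/t=t^{p-2}(1+o(1))$ as $t\downarrow0$. So $J$ is not bi-Lipschitz, and Theorem 3.7 gives $\theta=1$. The last assertion follows from Theorem 3.3. $\square$

## 4 Examples

**Example 4.1.** Let $E_2=\ell_3$, where $Jx=\|x\|^{-1}(|x_i|x_i)_i$. We display only the first two coordinates, the others being zero. Put
$$y=(8,2),\qquad z=(7,4),\qquad X=[-z,z],\qquad Lt=ty\quad(t\in\mathbb R).$$
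The only solution of $Lt\in X$ is $t=0$. We have
$$\langle z,Jy\rangle=\frac{464}{520^{1/3}}>407^{2/3}=\|z\|^2,$$
because $464^3=99\,897\,344>86\,137\,480=520\cdot407^2$. Hence $\Pi_Xy=z$. Moreover, $J(y-z)=9^{-1/3}(1,-4)$ annihilates $y$. The algorithm therefore stalls at $t=1$.

Now apply [8, Algorithm 3.1] to these $L$ and $X$. Take $E_1=C=\mathbb R$, described by the single constraint $h_1\equiv-1$. Take $Y=\mathbb R$, $P=[0,\infty)$, $e=1$ and $T=I$, and let $F,f,A,\psi$ all vanish. Then $K_r=\Pi_X$, the set $X$ is compact, $E_2$ is 2-uniformly smooth, and the solution set is $\Gamma=\{0\}$.

With $x_0=x_1=u=1$, every step returns $1$, whatever the remaining parameters are. In particular, the summability condition (B3) of [8] holds. Thus [8, Theorem 3.6] does not hold as stated.

**Example 4.2.** In $L_p$ spaces of dimension at least three, the constraint $C$ is not needed for the stalls in Corollary 3.8. Let $1<p<\infty$, $p\ne2$, and use coordinates with respect to three disjointly supported unit vectors. For small $t>0$, put
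$$s=t^{p/2},\qquad y=(1,1,0),\qquad v=(s,-s,t),\qquad z=y-v.$$
Then $\langle y,Jv\rangle=0$. Since $\|z\|^p=2+O(t^p)$,
$$a=Jy-Jz=2^{(2-p)/p}\big((p-1)s,\,-(p-1)s,\,t^{p-1}\big)+O(t^p).$$

The exponent $p/2$ lies strictly between $1$ and $p-1$. As $t\downarrow0$, one of $\hat v,\hat a$ therefore tends to $(0,0,1)$, and the other tends to a multiple of $(1,-1,0)$. Let $w_0=J^{-1}(\lim\hat a)$. The supports of the two limits are disjoint, so $\langle w_0,J\hat v\rangle\to0$. Normalizing $w_0-\langle w_0,J\hat v\rangle\hat v$ gives unit vectors $w$ with
$$\langle w,Jv\rangle=0,\qquad\delta:=\langle w,\hat a\rangle\to1.$$

Define $q,\rho,X$ by (12), and let $K=\Pi_X$. For $\varepsilon>0$, take
$$E_1=C=\mathbb R^2,\qquad L(\lambda_1,\lambda_2)=\varepsilon\lambda_1y+\lambda_2w,\qquad x_0=(1/\varepsilon,0),\qquad x^*=(1/\varepsilon,-r).$$
Then $Lx_0=y$, $Lx^*=q$ and $L^*Jv=0$, so the algorithm stalls at $x_0$. Also $R\le(1+\varepsilon\|y\|)r$. The margin is thus arbitrarily close to $1$ when $t$ and $\varepsilon$ are small and $r$ is large.

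**Example 4.3.** The threshold takes arbitrarily small positive values. Let $(H,|\cdot|)$ be a Hilbert space of dimension at least two, with a unit vector $e$. Put $\omega(x)=\langle x,e\rangle^4/|x|^2$ and $\omega(0)=0$. The Hessian of $\omega$ is bounded on $H\setminus\{0\}$, so $\nabla\omega$ has a Lipschitz constant $M$.

For $0<\varepsilon<1/M$, the function $|x|^2+\varepsilon\omega(x)$ is strongly convex, even and 2-homogeneous. It is therefore the square of an equivalent, smooth and strictly convex norm, with $Jx=x+\frac\varepsilon2\nabla\omega(x)$. This norm dominates $|\cdot|$, so
$$\|Jy-Jz-J(y-z)\|\le\varepsilon M\|y-z\|.$$
Since $\omega$ is not quadratic, Theorem 3.5 and (5) give
$$0<\theta\le\frac{\varepsilon M}{1-\varepsilon M}.$$

**Example 4.4.** Let $E_1=E_2=C$ be 2-uniformly convex, $K=\Pi_X$ and $L=\lambda I$. Suppose that $\gamma':=\gamma\lambda^2\in(0,2\nu)$. Put $y_k=Lx_k$ and $z_k=\Pi_Xy_k$, so that $Jy_{k+1}=Jy_k-\gamma'Jv_k$. The minimizing property of $z_{k+1}$ and Lemma 2.6 with $s=z_k$ give
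$$\phi(z_{k+1},y_{k+1})\le\phi(z_k,y_{k+1})\le\phi(z_k,y_k)-\gamma'\big(2-\nu^{-1}\gamma'\big)\|v_k\|^2.$$
Hence $\operatorname{dist}(Lx_k,X)\le\|v_k\|\to0$, even when $\theta=1$. Residual tests on unconstrained problems of this kind cannot reveal the failure of the step.

## 5 Conclusion

We have determined the Slater margin needed for convergence when the residual $J(y-Ky)$ is combined with a firmly nonexpansive-type resolvent. The threshold is the geometric constant $\theta(E_2)$. It vanishes only for Hilbert spaces. Among uniformly smooth spaces, it can be smaller than $1$ only for spaces isomorphic to a Hilbert space. In $L_p$ with $p\ne2$ and dimension at least two, no margin below $1$ guarantees convergence.

**Remark 5.1.**

(i) By (3), $\langle y-s,Jy-JKy\rangle>0$ whenever $s\in\operatorname{Fix}(K)$ and $y\ne Ky$, in every space considered here. The residual $Jy-JKy$ used in [7] therefore does not have the defect studied in this paper.

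(ii) A positive margin requires $\operatorname{Fix}(K)$ to have nonempty interior. For the compact sets $X$ of [8], this forces $\dim E_2<\infty$. The counterexamples in Theorems 3.5 and 3.6 use only segments, so they are compatible with compactness in infinite dimensions as well.

(iii) We do not settle the case of a margin exactly equal to $\theta\in(0,1)$. We also do not know whether $\theta(E)<1$ forces $E$ to be isomorphic to a Hilbert space without uniform smoothness. Theorem 3.7 proves this for $\theta(E)<1/2$.
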